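# Tight Lower Bounds for Support Vector Machines in Every Polytopal Hilbert Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hilbert SVM problem asks for a hyperplane that separates $n$ labeled points in a convex polytope with the largest margin in the polytope's Hilbert metric. Acharya et al. (WADS 2025) solved it in $O(n\log^2 m)$ time in the plane and $O(nm^3)$ time in higher fixed dimensions, where $m$ is the number of faces. We prove that in any fixed dimension $d\ge 2$, *every* polytope requires order $n\log m$ steps in the algebraic computation tree model. This holds for bounded-error randomized algorithms that are tailored to the polytope, extract roots of bounded degree, and assume general position. The bound is attained after polynomial-time preprocessing of the polytope. The same results hold for the reverse-Funk distance, whereas the Funk problem takes only $O(n+m)$ time. For zero-error algorithms and suitable polygons, the lower bound also applies to approximating the Hilbert margin within any given factor.

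**2012 ACM Subject Classification** Theory of computation → Computational geometry

**Keywords and phrases** Support vector machines, Hilbert geometry, Funk geometry, lower bounds, algebraic computation trees

## 1 Introduction

A linear support vector machine (SVM) classifies two point sets $A$ and $B$ by a separating hyperplane that is as far from the data as possible. The distance from the hyperplane to the nearest data point is its *margin*. In Euclidean space of fixed dimension, the best hyperplane can be found in linear time.

When the data lie inside a convex polytope $\Omega$, it is natural to measure the margin in the Hilbert metric of $\Omega$, or in one of its asymmetric relatives, the Funk and reverse-Funk distances. Acharya, Gezalyan, Vanecek, Mount, and Arya [1] initiated this study. For $n$ points and a polytope with $m$ faces of all dimensions, they solve the Hilbert problem in $O(n\log^2 m)$ time in the plane and $O(nm^3)$ time in any fixed dimension $d\geq 3$. They solve the Funk problem in $O(n\log m)$ and $O(nm)$ time, respectively. They ask whether the dependence on $\Omega$ can be reduced and whether the reverse-Funk distance can be handled.

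In all of these bounds, each data point pays for the complexity of $\Omega$. One might hope to pay for $\Omega$ only once, at least for polytopes as simple as a regular polygon. We show that in the Hilbert geometry there is no such polytope. Our model is the algebraic computation tree with real roots of degree at most a constant $\Delta$ (Section 2.2). It covers the real RAM without the floor function.

▶ **Theorem 1.** *Fix $d\ge2$ and $\Delta$. There is a constant $c>0$ such that the following holds for every convex polytope $\Omega\subset\mathbb R^d$ with $m$ faces and every $n\ge d+2$. Any randomized algebraic computation tree that solves the Hilbert SVM problem for $n$ points in $\Omega$ with probability at least $2/3$ takes at least $c\,n\log m$ expected steps on some input. The same holds for the reverse-Funk SVM problem.*

*This remains true if the algorithm depends arbitrarily on $\Omega$, handles only inputs in general position, and reports only the hyperplane or only the margin.*

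The bound is tight, and it does not extend to the Funk distance.

▶ **Theorem 2.** *Fix $d\geq 2$, and let $\Delta$ be large enough in terms of $d$.*

*(i) After preprocessing $\Omega$ in $m^{O(1)}$ time, the Hilbert and reverse-Funk SVM problems can be solved exactly in $O(n\log m)$ expected time. The exponent of the preprocessing time depends on $d$.*

*(ii) The Funk SVM problem can be solved in $O(n+m)$ time without preprocessing.*

Thus every preprocessed polytopal Hilbert geometry of fixed dimension has SVM complexity $\Theta(n\log m)$. For $n\ge m$, the Funk and reverse-Funk problems on the same polytope differ by at least a factor of order $\log m$, although they differ only in the direction in which distance is measured. Finally, approximation does not remove the logarithm in the worst case.

▶ **Theorem 3.** *Fix $\Delta$. There is a constant $c>0$ such that for every $m\ge5$ and $0<\delta<1$ there is a convex polygon with at most $m$ sides with the following property. For every even $n$, any zero-error randomized algebraic computation tree that distinguishes all $n$-point inputs of optimal Hilbert margin at least $1/\delta$ from all those of optimal margin at most $\delta$ takes at least $c\,n\log m$ expected steps on some input.*

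The proof of Theorem 1 has a geometric part and an algebraic part. We first show that the ball about a hyperplane that cuts off a suitable vertex of $\Omega$ has many facets, and that $d+1$ points can force this hyperplane to be the optimum. An SVM algorithm must then detect whether any remaining point enters the ball. We then show that this costs order $\log m$ per point, however the facets are positioned.

### 1.1 Related Work

Acharya, Gezalyan, and Mount [2] recently approximated the Hilbert margin to additive error $\varepsilon$ in time polynomial in $n$, $d$, the number of facets, the bit length, and $\log(1/\varepsilon)$. Neither [1] nor [2] proves a lower bound, and we know of no published one beyond the cost of reading the input. Lemma 4 extends a case of the planar closest-point construction of Gezalyan and Mount [9]. The configuration in Lemma 7 is modeled on the optimality condition of [1, Lemma 7].

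Ben-Or's method [6] counts connected components. It suffices for Theorem 3, where we may design the polygon, but we do not know how to apply it to an arbitrary polytope. Lower bounds that count faces instead go back to Yao and Rivest [19] for linear decision trees, and to Grigoriev, Karpinski, and Vorobjov [13] for algebraic ones.

Section 4 adapts the technique developed for randomized trees by Grigoriev, Karpinski, Meyer auf der Heide, and Smolensky [12], Grigoriev and Karpinski [11], and Grigoriev [10]. From this line of work we take the infinitesimal perturbations, the flipping of one sign, and the use of a gradient [5] together with Bézout's inequality. Those papers concern convex polyhedra and unions of hyperplanes. Our set is neither, our inputs are restricted by a promise, and we must allow root extraction, which the exact algorithms of [1] use. We therefore give a complete proof.

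Section 2 contains definitions. Sections 3 and 4 prove Theorem 1, Section 5 proves Theorem 3, and Section 6 proves Theorem 2. We conclude in Section 7.

## 2 Mathematical Preliminaries

Throughout, $\Omega$ is a full-dimensional convex polytope in $\mathbb R^d$ with $N$ facets and $m$ faces. Every proper face is an intersection of at most $d$ facets, so $m\le (N+1)^d$. Hidden constants depend only on $d$ and $\Delta$.

### 2.1 The Funk and Hilbert Distances

For distinct $p,q\in\operatorname{int}(\Omega)$, let the ray from $p$ through $q$ leave $\Omega$ at $q'$. The Funk, reverse-Funk, and Hilbert distances are
$$d^F(p,q)=\ln\frac{\|p-q'\|}{\|q-q'\|},\qquad d^{rF}(p,q)=d^F(q,p),\qquad d^H=\frac{d^F+d^{rF}}2 .$$
We use Birkhoff's formulation [7] (see also [2, 17]):
$$d^{rF}(p,q)=\max_f\,\ln\frac{f(q)}{f(p)},\qquad d^H(p,q)=\frac12\max_{f,g}\,\ln\frac{f(q)\,g(p)}{f(p)\,g(q)}.\tag{1}$$
Here $f$ and $g$ range over the nonzero affine functions that are nonnegative on $\Omega$. It suffices to take one function for each facet. Formula (1) extends $d^{rF}(p,\cdot)$ continuously to $\Omega$, and we set $d^H(p,q)=\infty$ for $q\in\partial\Omega$.

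Let $d^*$ be $d^H$ or $d^{rF}$. It increases strictly along each ray from $p$. For $\rho>0$, the ball $B^*(p,\rho)=\{q\in\Omega: d^*(p,q)\le\rho\}$ is a convex polytope with $p$ in its interior. It is the intersection of the larger balls about $p$ and the closure of the union of the smaller ones.

The distance from $p$ to a hyperplane $h$ is $d^*(p,h)=\min_{q\in h\cap\Omega}d^*(p,q)$, and likewise for $d^F$. The input sets $A,B\subset\operatorname{int}(\Omega)$ are nonempty and strictly separable. An affine function $w$ defines a separator of margin at least $\rho>0$ exactly when $w\not\equiv 0$, $w\ge0$ on the balls of radius $\rho$ about $A$, and $w\le0$ on those about $B$.

### 2.2 The Model of Computation

Each step of an *algebraic computation tree* does one of the following:

- loads an input coordinate or a real constant;
- applies $+$, $-$, $\times$, or $\div$ to earlier values;
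- branches on the sign of an earlier value;
- computes the $j$-th smallest distinct real root of a polynomial of degree at most $\Delta$ whose coefficients are earlier values.

We assume $\Delta\ge2$. An undefined operation ends the run, which then counts as rejecting. A *randomized* tree is a probability distribution on countably many trees. It is *zero-error* if it never gives a wrong answer. The trees may depend on $\Omega$ and $n$, so preprocessing is free in our lower bounds. A margin $r$ is reported as $e^r$ or as any other fixed injective function of $r$.

An algorithm *assumes general position* if there is a nonzero polynomial $\Gamma$ in the input coordinates such that its guarantees apply only where $\Gamma\neq0$. The algorithm may choose $\Gamma$.

## 3 Hard Instances in an Arbitrary Polytope

Among any $d+1$ affinely independent vertices of $\Omega$, each facet misses at least one. Hence some vertex $v$ is missed by $M\ge N/(d+1)$ facets. Let $F_1,\dots,F_M$ be all the facets that miss $v$. Let $f_j$ be the affine function that vanishes on $F_j$ and has $f_j(v)=1$.

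Call an affine function $w$ *admissible* if $w(v)=-1$, $w$ is positive at all other vertices, and $w$ attains its maximum over $\Omega$ at a single vertex $v^+$. The admissible functions form a nonempty open subset of a $d$-dimensional affine space. Fix an admissible $w$ and a radius $r>0$, and put $h=w^{-1}(0)$ and $\lambda=1-e^{-r}$. Note that $w>0$ on every $F_j$.

### 3.1 The Ball about a Hyperplane

For this choice of $h$, Hilbert distances can be measured along chords through $v$.

▶ **Lemma 4.** *Let $p\in\operatorname{int}(\Omega)$. Suppose that the ray from $v$ through $p$ crosses $h$ at $z$ and leaves $\Omega$ through $F_j$. Then*
$$d^H(p,h)=d^H(p,z)=\frac12\left|\ln\left(1+\frac{w(p)}{f_j(p)}\right)\right|.$$

**Proof.** The function $g=f_j+w$ vanishes at $v$ and is positive at all other vertices, so it is nonnegative on $\Omega$. It agrees with $f_j$ on $h$. By (1), every point of $h\cap\Omega$ has distance at least $\frac12|\ln(g(p)/f_j(p))|$ from $p$. Along the chord through $v$ and $p$, the functions $g$ and $f_j$ are proportional to the Euclidean distances to the two endpoints. So equality holds at $z$. ◀

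▶ **Lemma 5.** *For each $z\in h\cap\operatorname{int}(\Omega)$ there are points $z^+,z^-\in\operatorname{int}(\Omega)$ with $w(z^+)>0>w(z^-)$ and $d^*(z^\pm,h)=d^*(z^\pm,z)=r$. They depend continuously on $(w,r,z)$, and either of them together with $w$ determines $z$.*

**Proof.** For $d^H$, take the two points at distance $r$ from $z$ on the chord through $v$ and $z$, and apply Lemma 4.

For $d^{rF}$, take $z^+=(1-\lambda)z+\lambda v^+$ and $z^-=(1-\lambda)z+\lambda v$. By definition, $d^{rF}(z^\pm,z)=-\ln(1-\lambda)=r$. Applying (1) with $f=w(v^+)-w$ and with $f=w+1$, respectively, shows that no point of $h$ is closer.

In each case, $z$ is the point where $h$ meets the line through $z^\pm$ and the relevant vertex. ◀

Let $Y=\{p\in\operatorname{int}(\Omega):d^*(p,h)\ge r\}$. Each of the $M$ facets contributes a flat piece to the boundary of $Y$.

▶ **Lemma 6.** *There are closed halfspaces $H_1,\dots,H_M$ with distinct unit normals, and open Euclidean balls $U_j\subset\operatorname{int}(\Omega)\cap\{w>0\}$ centered on $\partial H_j$, such that $Y\cap U_j=H_j\cap U_j$ for all $j$.*

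**Proof.** Choose $y_j$ in the relative interior of $F_j$.

For $d^H$, put $\kappa=e^{2r}-1$ and $H_j=\{w\ge\kappa f_j\}$. The function $w-\kappa f_j$ is negative at $v$ and positive at $y_j$, so it vanishes at a point $p_j$ strictly between them. This point is interior to $\Omega$, and $w(p_j)=\kappa f_j(p_j)>0$. For $p$ near $p_j$, the ray from $v$ through $p$ leaves through $F_j$. Lemma 4 then shows that $p\in Y$ if and only if $p\in H_j$.

For $k\ne j$ we have $f_k(v)=f_j(v)$ and $f_k(y_j)>f_j(y_j)$. Hence $f_k(p_j)>f_j(p_j)$, and so $p_j\in H_j\setminus H_k$. No two of the halfspaces are nested, so their normals are distinct.

For $d^{rF}$, let $u_j$ minimize $f_j$ over $h\cap\Omega$. Then $f_j(u_j)>0$. Put
$$H_j=\{f_j\le(1-\lambda)f_j(u_j)\},\qquad p_j=(1-\lambda)u_j+\lambda y_j .$$
The normals are those of distinct facets. The point $p_j$ lies on $\partial H_j$, is interior to $\Omega$, and has $w(p_j)>0$. By (1), every interior point of $\Omega$ that lies in $H_j$ belongs to $Y$.

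Conversely, let $p\notin H_j$ be near $p_j$. Then $p=(1-\lambda)u_j+\lambda y$, where $y$ is near $y_j$ and $f_j(y)>0$. Thus $y\in\operatorname{int}(\Omega)$, and $f(p)>(1-\lambda)f(u_j)$ for every facet function $f$. By (1), $d^{rF}(p,u_j)<r$, so $p\notin Y$.

In both cases, take $U_j$ to be a small ball about $p_j$. ◀

### 3.2 Fixing the Separator

Choose affinely independent points $z_1,\dots,z_d\in h\cap\operatorname{int}(\Omega)$ and a point $z_0$ in the relative interior of their convex hull. We call $(z_0^-,z_1^+,\dots,z_d^+)$ a *frame*.

▶ **Lemma 7.** *Let $S\subset\operatorname{int}(\Omega)\cap\{w>0\}$ be finite, and let $A=S\cup\{z_1^+,\dots,z_d^+\}$ and $B=\{z_0^-\}$. If $S\subseteq Y$, then $h$ is the unique optimal separator and its margin is $r$. Otherwise, $h$ is not optimal and the optimal margin is less than $r$.*

**Proof.** Let $w'$ define a separator of margin at least $r$. Since $z_k$ lies in the ball of radius $r$ about the corresponding frame point, $w'(z_k)\ge0$ for $k\ge1$ and $w'(z_0)\le0$. But $z_0$ is a convex combination of $z_1,\dots,z_d$ with positive weights, so all these values are zero. Thus $h$ is the only separator that can have margin at least $r$. By Lemma 5, it has margin exactly $r$ when $S\subseteq Y$.

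If $S\not\subseteq Y$, then $h$ has margin $r'\in(0,r)$, so the optimal margin is less than $r$. We have $w\ge0$ on the balls of radius $r'$ about $A$, and $w<0$ on the compact ball $B^*(z_0^-,r')$. For small $\eta>0$, the hyperplane $\{w=-\eta\}$ therefore separates these balls strictly. By compactness, it also separates the balls of some larger radius. So $h$ is not optimal. ◀

The next lemma is proved in Section 4.

▶ **Lemma 8.** *Let $H_1,\dots,H_M$ be closed halfspaces in $\mathbb R^d$ with distinct unit normals. Let $U_j$ be an open ball centered on $\partial H_j$, and let $Y$ be a set with $Y\cap U_j=H_j\cap U_j$ for all $j$. Suppose that a randomized tree, given $n$ points of $\bigcup_jU_j$ in general position, decides whether all of them lie in $Y$. If it has error probability at most $1/3$ and takes at most $T$ expected steps, then $n\log(M+1)=O(T)$.*

**Proof of Theorem 1.** We first choose a frame that respects the algorithm's general-position assumption. The parameters $(w,r,z_0,\dots,z_d)$ range over a manifold of dimension $d+1+(d+1)(d-1)=d(d+1)$. The frame is a point of $\mathbb R^{d(d+1)}$ that depends continuously on them. It also determines them, by Lemma 7 with $S=\emptyset$ and Lemma 5. By invariance of domain, the frames form an open set. We can therefore fix a frame whose substitution into $\Gamma$ leaves a nonzero polynomial in the other coordinates.

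Given $n-d-1$ points in the balls $U_j$ of Lemma 6, add the frame and run the SVM algorithm. Accept if it reports $h$ or, if it reports only the margin, if it reports $r$. This takes $O(1)$ further steps. By Lemma 7, it decides whether all the points lie in $Y$. Lemma 8 gives $(n-d-1)\log(M+1)=O(T)$. The theorem follows because $n-d-1\ge n/(d+2)$, $M\ge N/(d+1)$, and $m\le(N+1)^d$. ◀

## 4 Testing Many Points against Many Facets

In this section we prove Lemma 8. By truncating long runs and taking the majority of a constant number of repetitions, we may assume that all trees have depth $O(T)$ and that the error probability is at most $1/20$.

Some coordinate has the same nonzero sign in at least $M/(2d)$ of the normals. Keep only those halfspaces, and let $M$ now denote their number. Write points as $(x,t)$, where $t$ is that coordinate. By symmetry we may assume that $H_j=\{t\ge\ell_j(x)\}$. The affine functions $\ell_j$ have distinct linear parts.

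### 4.1 Infinitesimal Inputs

Order $\mathbb Q^n$ lexicographically, with the last coordinate most significant. Let $\mathbb L$ be the field of formal series $\sum_\alpha\gamma_\alpha\varepsilon_1^{\alpha_1}\cdots\varepsilon_n^{\alpha_n}$ with complex coefficients and well-ordered support in $\mathbb Q^n$. It is algebraically closed [15], and its subfield $\mathbb K$ of series with real coefficients is real closed. Trees can therefore be run on inputs from $\mathbb K$.

For $y\ne0$, the *leading exponent* $\nu(y)=(\nu_1(y),\dots,\nu_n(y))$ is the least exponent in $y$. For $y\in\mathbb K$, the coefficient of that term gives the sign of $y$. We write $o(1)$ for a series that is zero or has $\nu>0$. Termwise differentiation $\partial_i=\partial/\partial\varepsilon_i$ is a derivation of $\mathbb L$, and
$$\varepsilon_i\,\partial_iy/y=\nu_i(y)+o(1).\tag{2}$$

Fix reals $\beta_1,\beta_2,\dots$ that are linearly independent over $\mathbb Q$. Let $\mathbb F\subset\mathbb R$ be a countable field containing them, the constants of all the trees, and the coefficients of $\Gamma$ and of the $\ell_j$.

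For each $J=(j_1,\dots,j_n)\in[M]^n$, choose a real vector $x^J=(x_1,\dots,x_n)$ such that $(x_i,\ell_{j_i}(x_i))\in U_{j_i}$ for all $i$ and the coordinates of $x^J$ are algebraically independent over $\mathbb F$. Let $p^J$ be the input whose $i$-th point is $(x_i,t_i)$, where
$$t_i=\ell_{j_i}(x_i)+\varepsilon_i .$$
Let $p^{J,i}$ be obtained from $p^J$ by replacing $\varepsilon_i$ with $-\varepsilon_i$. Call $J$ *good* for a tree if the tree accepts $p^J$ and the set $I_J=\{i: p^{J,i}\text{ is rejected}\}$ has at least $n/2$ elements.

▶ **Lemma 9.** *For some tree, at least half of the tuples $J$ are good.*

**Proof.** Substitute the real numbers $\varepsilon_i=\tau^{-\tau^i}$, where $\tau$ is a large integer. Any fixed real polynomial in the $\varepsilon_i$ has, for all large $\tau$, the same sign as it has in $\mathbb K$. By the Tarski–Seidenberg theorem [4], the answer of a tree is determined by the signs of finitely many such polynomials. So each tree answers the same on $p^J$ and $p^{J,i}$ as on their real substitutes for large $\tau$.

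For large $\tau$ the substitutes lie in $\bigcup_j U_j$. They are in general position, because $\Gamma(x^J,\cdot)\not\equiv0$. The substitute for $p^J$ is a yes-instance, and that for $p^{J,i}$ is a no-instance. By bounded convergence, the random tree rejects $p^J$ with probability at most $1/20$, and it accepts $p^{J,i}$ with probability at most $1/20$.

Hence for some tree, the sum of the two error rates over uniform $J$ and $i$ is at most $1/10$. A tuple that is not good contributes at least $1/2$ to this average, so at most a fifth of the tuples are not good. ◀

Fix this tree. For $i\in I_J$, the run on a good $p^J$ must load $t_i$, so $n=O(T)$.

### 4.2 Flipping One Point

Consider the run on $p^J$ for a good $J$. List its values in order. At each root step, list all distinct roots in $\mathbb L$ of the polynomial, one of which is the value of the step, followed by their pairwise differences. This gives a list $y_1,\dots,y_R\in\mathbb L$ with $R=O(T)$.

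Each $y_k$ satisfies an equation
$$q_k(x,t,y_1,\dots,y_k)=0\qquad\text{with}\qquad \partial q_k/\partial y_k\ne0,\tag{3}$$
where $q_k$ is a polynomial over $\mathbb F$ of degree at most $\Delta+1$. For a quotient $y_k=y_a/y_b$, take $q_k=y_ky_b-y_a$. For a root of multiplicity $\mu$, take the $(\mu-1)$-st derivative of its polynomial. The other cases are immediate.

The *type* of the run consists of the polynomials $q_k$ and the set $Z=\{k:y_k\ne0\}$. The tree has $2^{O(T)}$ paths, and given the path, each step leaves $O(1)$ possibilities. So there are $2^{O(T)}$ types.

▶ **Lemma 10.** *If $i\in I_J$, then $\nu_i(y_k)\ne0$ for some $k\in Z$.*

**Proof.** Suppose that $\nu_i(y_k)=0$ for all $k\in Z$. Let $\theta$ be the automorphism of $\mathbb L$ that multiplies the term of exponent $\alpha$ by $\exp(\pi\sqrt{-1}\,\alpha_i)$. It maps $p^J$ to $p^{J,i}$.

The fixed field $\mathbb L_i$ of $\theta^2$ consists of the series in which every $\alpha_i$ is an integer. On $\mathbb L_i$, the map $\theta$ multiplies each coefficient by $\pm1$. It therefore maps real elements to real elements and nonreal elements to nonreal elements. It also preserves the sign of every real element with $\nu_i=0$.

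We show by induction that the values of the run lie in $\mathbb L_i$, and that the run on $p^{J,i}$ follows the same path and computes their images under $\theta$. This is clear for loads and arithmetic steps. It holds for branches because the tested value is zero or has $\nu_i=0$.

Consider a root step with polynomial $q$. Its coefficients are fixed by $\theta^2$, so $\theta^2$ permutes its roots. If a root $\zeta$ is moved, then $\theta^2\zeta-\zeta$ is a listed nonzero difference. All of its terms have nonintegral $\alpha_i$, contrary to our assumption. Thus all roots of $q$ lie in $\mathbb L_i$, and $\theta$ maps the real roots of $q$ onto the real roots of $\theta q$. It preserves their order, since their differences have $\nu_i=0$. This completes the induction.

It follows that $p^{J,i}$ is accepted, so $i\notin I_J$. ◀

Define the logarithmic derivatives
$$c_i=\sum_{k\in Z}\beta_k\,\partial_iy_k/y_k .$$
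By (2), $\varepsilon_ic_i=\sum_{k\in Z}\beta_k\nu_i(y_k)+o(1)$. The numbers $\nu_i(y_k)$ are rational, and the $\beta_k$ are independent over $\mathbb Q$. Lemma 10 therefore gives
$$\nu(c_i)=\nu(1/\varepsilon_i)\qquad\text{for all } i\in I_J.\tag{4}$$

### 4.3 Counting the Good Tuples

We use three facts from Heintz [14], in which the degree of an affine variety over an algebraically closed field is the sum of the degrees of its components.

- A variety defined by $E$ equations of degree at most $e$ has degree at most $e^E$.
- Taking the closure of a linear image does not increase the degree.
- A proper subvariety of degree $D$ lies in the zero set of a nonzero polynomial of degree at most $D$.

▶ **Lemma 11.** *For each type and each $I\subseteq[n]$, there is a nonzero polynomial $P$ of degree $2^{O(T)}$ over the algebraic closure $\overline{\mathbb F}$ such that every run of that type satisfies*
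$$P\Big(x^J,\ (t_i)_{i\notin I},\ (c_i)_{i\in I},\ \sum_{i\in I}t_i\Big)=0 .$$

**Proof.** Consider the following system in the unknowns $x,t,y,u,u',\xi,c$, for $k\in[R]$ and $i\in[n]$:
$$q_k=0,\qquad u_k\frac{\partial q_k}{\partial y_k}=1,\qquad u'_ky_k=1\ \ (k\in Z),\qquad u'_k=0\ \ (k\notin Z),$$
$$\sum_{l}\xi_l\frac{\partial q_l}{\partial y_k}=-\beta_ku'_k,\qquad c_i=\sum_l\xi_l\frac{\partial q_l}{\partial t_i}.$$
The matrix $(\partial q_l/\partial y_k)$ is triangular with nonzero diagonal, so $\xi$ is determined by $(x,t,y)$.

Every run of the given type yields a solution in $\mathbb L$. Only the last equation needs checking. Applying $\partial_i$ to (3) gives
$$\frac{\partial q_l}{\partial t_i}+\sum_k\frac{\partial q_l}{\partial y_k}\,\partial_iy_k=0 .$$
Multiplying by $\xi_l$ and summing over $l$ gives $\sum_l\xi_l\,\partial q_l/\partial t_i=\sum_k\beta_ku'_k\,\partial_iy_k=c_i$.

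For fixed $(x,t)$ the system has finitely many solutions, because each $y_k$ in turn is a simple root of a univariate polynomial. Its solution variety over $\overline{\mathbb F}$ thus has dimension at most $nd$. There are $O(T+n)=O(T)$ equations of bounded degree, so the variety has degree $2^{O(T)}$.

The arguments of $P$ define a linear map into a space of dimension $nd+1$. The closure of the image is a proper subvariety, and we take $P$ to vanish on it. By the Nullstellensatz, $P$ also vanishes on the images of the solutions in $\mathbb L$. ◀

**Proof of Lemma 8.** Group the good tuples by the type of their run, the set $I=I_J$, and the entries $(j_i)_{i\notin I}$. Since $|I|\ge n/2$, there are at most $2^{O(T)}M^{n/2}$ groups. We claim that each group has $2^{O(T)}$ members.

Fix a group and take $P$ from Lemma 11. Regard $x$, $\varepsilon_i$, and $c_i$ as variables, and write $s$ for the last argument of $P$. The substitution $t_i=\ell_{j_i}(x_i)+\varepsilon_i$ for $i\notin I$ is an invertible change of variables. It turns $P$ into a nonzero polynomial
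$$\sum_{a\in\mathbb N^n}P_a(x,s)\prod_{i\notin I}\varepsilon_i^{a_i}\prod_{i\in I}c_i^{a_i}.\tag{5}$$
Evaluate (5) on the run of a member $J$. By (4), the monomial indexed by $a$ has a leading exponent with entries $a_i$ for $i\notin I$ and $-a_i$ for $i\in I$. These exponents are distinct and do not depend on $J$. Let $a^*$ give the least of them among those with $P_a\not\equiv0$.

Put $s_J(x)=\sum_{i\in I}\ell_{j_i}(x_i)$. On the run, $s=s_J(x^J)+o(1)$, and so $P_a(x^J,s)=P_a(x^J,s_J(x^J))+o(1)$ for every $a$. Since (5) vanishes, we must have $P_{a^*}(x^J,s_J(x^J))=0$. Otherwise nothing could cancel the leading term indexed by $a^*$.

The coordinates of $x^J$ are algebraically independent over $\overline{\mathbb F}$, so $P_{a^*}(x,s_J(x))$ is the zero polynomial. That is, $s_J$ is a root of $P_{a^*}$, viewed as a nonzero polynomial in $s$ over the integral domain $\overline{\mathbb F}[x]$. Different members of the group give different roots, since the $\ell_j$ have distinct linear parts. The group therefore has at most $\deg P=2^{O(T)}$ members, as claimed.

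By Lemma 9, $M^n/2\le2^{O(T)}M^{n/2}$, and hence $n\log M=O(T)$. Together with $n=O(T)$, this proves the lemma for the original value of $M$ as well. ◀

## 5 Approximating the Margin

In this section we prove Theorem 3. Put $M=\lfloor(m-1)/2\rfloor$, $K=4/\tanh^2\delta$, and $\sigma_j=K^j$ for $j\in[M]$. Define
$$\phi(x)=\min_{j}\frac12\Big(\frac{x}{\sigma_j}+\sigma_j\Big),\qquad \Omega=\{(x,t):|t|\le\phi(x),\ x\le\sigma_M^2+1\}.$$
This polygon has $2M+1$ sides, all but one of them tangent to the parabola $x=t^2$. For $s>0$, the ratio $\phi(s^2)/s$ is at least $1$. It equals $1$ at $s=\sigma_j$ and is at least $\sqrt K/2$ at $s=\sigma_j\sqrt K$.

Let $k=n/2$ and $\omega=\tanh(1/\delta)$. For $s\in[\sigma_1,\sigma_M]^k$, let $A$ consist of the points $(s_i^2,\omega s_i)$ and $B$ of the points $(s_i^2,-\omega s_i)$. Repeated points are allowed. All the points are interior to $\Omega$.

▶ **Lemma 12.** *The optimal Hilbert margin of this instance is $\min_i\operatorname{artanh}\big(\omega s_i/\phi(s_i^2)\big)$.*

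**Proof.** Consider an interior point $(x,t)$, and let $\ell$ be an affine piece of $\phi$ with $\ell(x)=\phi(x)$. The functions $\ell\pm t$ are nonnegative on $\Omega$ and agree on the axis $\{t=0\}$. By (1), the distance from $(x,t)$ to the axis is at least $\operatorname{artanh}(|t|/\phi(x))$. This value is attained at $(x,0)$, so the axis has the stated margin.

Any separating line crosses the vertical segment joining $(s_i^2,\pm\omega s_i)$. The crossing point is at least as close to one endpoint as $(s_i^2,0)$ is, so no line does better. ◀

**Proof of Theorem 3.** By Lemma 12, the $M^k$ grid points $s\in\{\sigma_1,\dots,\sigma_M\}^k$ have margin $1/\delta$ and must be accepted. Any $s$ with a coordinate of the form $\sigma_j\sqrt K$ has margin at most $\delta$ and cannot be accepted.

If the expected time is at most $T$, then some tree in the distribution accepts at least half of the grid points within $2T$ steps. An accepting run must read a coordinate of each of the $k$ pairs, so $k=O(T)$.

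Consider the set of $s\in[\sigma_1,\sigma_M]^k$ that follow one accepting path of length at most $2T$. Introduce a variable for each computed value. By Tarski–Seidenberg, each step is described by a fixed Boolean combination of polynomial sign conditions. So the set is a union of $2^{O(T)}$ projections of sets defined by $O(T)$ conditions of bounded degree in $O(T)$ variables. By the Milnor–Thom bound, in the form given by Ben-Or [6], it has $2^{O(T)}$ connected components.

A connected set that contains two grid points also contains a point with a coordinate $\sigma_j\sqrt K$. Hence each component contains at most one grid point. There are at most $3^{2T}$ paths, so $M^k/2\le2^{O(T)}$. Thus $n\log m=O(T)$. ◀

## 6 Matching Upper Bounds

### 6.1 The Hilbert and Reverse-Funk Distances

We follow the LP-type approach of [1], using the tie-breaking of quasiconvex programming [3] to handle degenerate inputs.

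Fix $a_0\in A$ and $b_0\in B$, and restrict $w$ to the $d$-dimensional space of affine functions with $w(a_0)-w(b_0)=1$. For $p\in A$, let $W_p(\rho)$ be the set of such $w$ that are nonnegative on $B^*(p,\rho)$. For $p\in B$, use nonpositive instead. These sets are closed and convex, and they shrink as $\rho$ grows.

For $S\subseteq A\cup B$, let $\operatorname{opt}(S)$ be the lexicographically largest pair $(\rho,w)$ such that $w\in W_p(\rho)$ for all $p\in S\cup\{a_0,b_0\}$. It exists because $W_{a_0}(\rho)\cap W_{b_0}(\rho)$ is compact for $\rho>0$ and empty for large $\rho$, and each ball is the closure of the union of the smaller ones. Since the optimum is unique, this problem is of LP-type.

Its combinatorial dimension is at most $2d+2$. To see this, let $(\rho^*,w^*)=\operatorname{opt}(S)$. Helly's theorem, applied to the convex sets $\bigcup_{\rho>\rho^*}W_p(\rho)$, gives at most $d+1$ points that exclude all larger radii. Applied to the sets $W_p(\rho^*)$ and $\{w>_{\rm lex}w^*\}$, it gives at most $d+1$ more that exclude all larger $w$.

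The algorithm of Sharir and Welzl [18] therefore needs an expected $O(n)$ evaluations of $\operatorname{opt}$ on sets of constant size. Theorem 2(i) follows from the next lemma.

▶ **Lemma 13.** *For any constant $k$, after $m^{O(1)}$ preprocessing, $\operatorname{opt}$ can be evaluated on $k$ labeled points in $O(\log m)$ time.*

**Proof.** By (1), the condition $q\in B^*(p,\rho)$ is a conjunction of $O(N^2)$ inequalities of bounded degree in $p$, $q$, and $e^\rho$. For each labeling, the graph of the map from the points (including $a_0$ and $b_0$) to $(e^\rho,w)$ is therefore defined by a first-order formula. This formula has $O(1)$ variables and $m^{O(1)}$ polynomials of bounded degree.

With a bounded number of variables, a cylindrical algebraic decomposition adapted to this graph can be built in $m^{O(1)}$ time [4]. Above each cell it has a sorted stack of $m^{O(1)}$ sections, each given by a specified root of a polynomial of bounded degree.

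As in Chazelle and Sharir [8], we locate the input by one binary search per coordinate, in $O(\log m)$ time. Over the resulting cell, the graph is a single section in each remaining coordinate. We read off $e^\rho$ and $w$ with $O(1)$ root steps. ◀

### 6.2 The Funk Distance

With $\lambda=1-e^{-\rho}$, the Funk ball of radius $\rho$ about $p$ is $(1-\lambda)p+\lambda\Omega$ (see [1, 17]). The balls about $A$ and $B$ can be separated by a hyperplane with normal $u\neq 0$ exactly when
$$\min_{a\in A}\langle u,a\rangle-\max_{b\in B}\langle u,b\rangle\ \ge\ (e^\rho-1)\Big(\max_{y\in\Omega}\langle u,y\rangle-\min_{y\in\Omega}\langle u,y\rangle\Big).$$
Hence the largest feasible value of $e^\rho-1$ is the maximum of $s-s'$ subject to
$$\langle u,a\rangle\ge s\ \ (a\in A),\qquad\langle u,b\rangle\le s'\ \ (b\in B),\qquad s''\le\langle u,y\rangle\le s''+1\ \ (y\text{ a vertex of }\Omega).$$
An optimal separator is $\{x:\langle u,x\rangle=(1-\lambda)s+\lambda s''\}$. This linear program has $d+3$ variables and $O(n+m)$ constraints, so Megiddo's algorithm [16] solves it in $O(n+m)$ time. This proves Theorem 2(ii).

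## 7 Conclusions

In the algebraic model and in fixed dimension, the Hilbert and reverse-Funk SVM problems have complexity $\Theta(n\log m)$ on every preprocessed polytope. The difference from the Funk problem can be seen in the set of points near a hyperplane. For the Funk distance this set is the part of $\Omega$ inside a slab. For the other two distances it can inherit a constant fraction of the facets of $\Omega$.

Several questions remain. The preprocessing in Theorem 2(i) has an exponent that grows with $d$. When that cost is counted, our bounds match only if $n$ is at least a large power of $m$. Theorem 3 is proved only for zero-error algorithms, and it would be interesting to extend it to bounded error. Finally, our lower bounds do not apply to algorithms that round or hash coordinates.
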